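# Breakdown Points of Triangulation-Based Scale Estimators at Random Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rousseeuw and Hubert (1996) estimated the error scale in simple regression by a quantile of the heights of adjacent triangles, with a 20% breakdown point. They suggested extending this estimator to $d$ regressors by triangulating the design. We determine how robust such an extension can be when the design is a sample from a nondegenerate Gaussian distribution or from the uniform distribution on a box. For $d\ge4$ the breakdown point tends to zero, however the triangulation is chosen. Its best possible order is $n^{1/\lfloor d/2\rfloor-1}$, up to logarithmic factors, and a triangulation computable in polynomial time attains it. For $d=2$ and $d=3$ the same triangulation keeps the breakdown point bounded away from zero, whereas the Delaunay triangulation already fails for $d=3$. These statements hold with probability tending to one, for all responses in general position.

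**Keywords:** Breakdown point; Cyclic polytope; Leverage points; Multiple regression; Regression invariance.

## 1 Introduction

We consider the multiple regression model

$$y_i=\beta_0+\beta^{T}x_i+e_i,\qquad x_i\in\mathbb R^d,\quad i=1,\dots,n,\tag{1.1}$$

and wish to estimate the scale of the errors without fitting the coefficients. The dimension $d$ is fixed throughout.

For $d=1$, Rousseeuw and Hubert (1996) did this with the vertical heights of triangles formed by the observations. Their fastest estimator, $Q_{adj}$, uses only consecutive triplets and has a 20% breakdown point. In their final section they proposed to carry it over to several regressors, using a triangulation of the $x_i$ to define adjacency. They did not study its breakdown point, and we know of no later work that does.

A design usually has many triangulations, so the failure of one says little about the proposal. We therefore ask what the best triangulation can achieve. At Gaussian or uniform designs, the number of outliers that can be resisted turns out to have order

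$$n^{1/s},\qquad s=\lfloor d/2\rfloor,$$

up to a logarithmic factor when $d\ge4$. A positive fraction of outliers can thus be tolerated with up to three regressors. With four or five, roughly $\sqrt n$ leverage points defeat every triangulation.

Section 2 defines the estimators and Section 3 states the bounds. Related work is discussed in Section 4, and Section 5 lists some remaining questions. The proofs are in the Appendix.

## 2 Description of the estimators

Write $z_i=(x_i,y_i)$. The *design* $X=\{x_1,\dots,x_n\}$ is in *general position* if no hyperplane of $\mathbb R^d$ contains $d+1$ of its points. The sample $Z=\{z_1,\dots,z_n\}$ is in general position if, in addition, no hyperplane of $\mathbb R^{d+1}$ contains $d+2$ of the $z_i$.

The *height* of $d+2$ observations is

$$h=2\min_{g\text{ affine}}\ \max_i|y_i-g(x_i)|.\tag{2.1}$$

If their design points are in general position, then

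$$h=2\,\frac{|\sum\lambda_iy_i|}{\sum|\lambda_i|},\tag{2.2}$$

where the nonzero numbers $\lambda_i$ satisfy $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$ (see Cheney 1966). This agrees with formula (7.1) of Rousseeuw and Hubert (1996).

A *triangulation* of a design in general position is a face-to-face decomposition of its convex hull into $d$-simplices, with the design as its vertex set. Two simplices with a common facet form an *adjacent pair*. Such a pair involves $d+2$ observations and therefore has a height. Let $h_1,\dots,h_H$ be the heights of all adjacent pairs. Since the simplices are connected through their facets, there are at least $n-d$ simplices, and $H\ge n-d-1$.

A *triangulation estimator* is a statistic

$$\hat\sigma=\Phi(h_1,\dots,h_H),\tag{2.3}$$

where $\Phi:[0,\infty)^H\to[0,\infty)$ is symmetric, nondecreasing in each argument, and positively homogeneous of degree one. The triangulation and $\Phi$ may depend on the design in any way, provided that only finitely many functions $\Phi$ are used for each $n$. We impose no condition at designs that are not in general position.

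This class contains trimmed means of the heights, as well as order statistics whose rank is adapted to the design. The main example is the $\lceil\alpha H\rceil$-th smallest height, which for $d=1$ is $Q^\alpha_{adj}$ up to rounding and a constant factor.

Our positive result uses a particular triangulation. Put $\theta=1/(2d+2)$. The *core* of a simplex consists of the points whose barycentric coordinates are all at least $\theta$, so it is a copy of the simplex at half scale. To *split* a simplex at an interior point is to replace it by the $d+1$ simplices joining that point to its facets. Given a small trimming fraction $\gamma>0$, the *central triangulation* is built as follows.

**Step 1.** Form the box $I$ which extends, in each coordinate, from the $\lceil\gamma n\rceil$-th smallest to the $\lceil\gamma n\rceil$-th largest value. Choose the design point nearest to each corner of $I$, adding further points if fewer than $d+1$ are obtained. Triangulate the chosen points, and call their convex hull $P$.

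**Step 2.** As long as some simplex has a design point in its core, split it at such a point.

**Step 3.** Order the vertices of $\operatorname{conv}X$ outside $P$ as $w_1,\dots,w_p$, and write $P_j=\operatorname{conv}(P\cup\{w_1,\dots,w_j\})$. The order is chosen backwards: among the $j$ points not yet numbered, $w_j$ is one lying in the fewest facets of $P_j$. Then, for $j=1,\dots,p$, join $w_j$ to the facets of $P_{j-1}$ visible from it.

**Step 4.** Insert the remaining points one at a time, each by splitting the simplex containing it.

Free choices are settled by the labels of the points. At a degenerate design we use the labelled triangulation obtained from $x_i+t(i,i^2,\dots,i^d)$ for all sufficiently small $t>0$, as in Emiris and Canny (1995). The heights are always computed from the actual data.

The construction takes a number of arithmetic operations that is polynomial in $n$, and it does not require the design distribution to be known. We denote the resulting $\lceil\alpha H\rceil$-th smallest height by $Q^\alpha_{cen}$.

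## 3 Breakdown points

The breakdown point $\varepsilon_n^*(\hat\sigma,Z)$ is the smallest fraction of observations whose replacement can make $\hat\sigma$ arbitrarily large or arbitrarily close to zero (Donoho and Huber 1983).

In this section the $x_i$ are independent with a density $f$. Each probability statement concerns the design only. On the event in question, the bound holds simultaneously for all responses for which $Z$ is in general position. We put $s=\lfloor d/2\rfloor$ and $\kappa=(d+1)^2$.

**Theorem 1.** *Let $d\ge4$. Suppose that $f$ is bounded and that $E\,e^{t\|x_1\|}<\infty$ for some $t>0$. There is a constant $C=C(d,f)$ such that, with probability tending to one, every triangulation estimator satisfies*

$$\varepsilon_n^*(\hat\sigma,Z)\le \frac{C\,(n\log^\kappa n)^{1/s}}{n}.$$

The outliers in the proof form a small, distant cluster of leverage points, and the contaminated design is in general position. The result therefore does not depend on how ties are treated.

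The next theorem shows that the power of $n$ is sharp, and that the restriction $d\ge4$ is necessary.

**Theorem 2.** *Let $d\ge2$ and $0<\alpha<1$, and fix $0<\gamma\le\gamma_0$, where $\gamma_0>0$ depends only on $d$ and $\alpha$. Suppose that $f$ is continuous and positive on a product of open intervals (possibly unbounded) and vanishes elsewhere. If $d\ge4$, suppose also that some invertible linear image of $x_1$ has independent coordinates. There is a constant $c=c(d,\alpha,\gamma,f)>0$ such that, with probability tending to one,*

$$\varepsilon_n^*(Q^\alpha_{cen},Z)\ge\frac{c\,n^{1/s}}{n}.$$

*In particular, the breakdown point is at least $c$ when $d=2$ or $d=3$.*

Nondegenerate Gaussian distributions and uniform distributions on boxes satisfy the assumptions of both theorems. At these designs the best breakdown point has order $n^{-1/2}$ for $d=4,5$ and order $n^{-2/3}$ for $d=6,7$, apart from logarithms.

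The Delaunay triangulation might seem the natural choice. In odd dimensions $d\ge3$ it falls short of the best rate by a power of $n$.

**Theorem 3.** *Let $d\ge3$ and let $f$ be as in Theorem 1. There is a constant $C=C(d,f)$ such that, with probability tending to one, every estimator (2.3) based on the Delaunay triangulation satisfies*

$$\varepsilon_n^*(\hat\sigma,Z)\le \frac{C\,(n\log^\kappa n)^{1/\lceil d/2\rceil}}{n}.$$

## 4 Related approaches

For a single regressor, robust scale estimators based on neighbouring observations were developed further by Ghement, Ruiz and Zamar (2008) and Gelper et al. (2009). Munk et al. (2005) found that difference-based variance estimators in nonparametric regression deteriorate from dimension four on. Their difficulty is bias caused by the regression function, which does not arise in (1.1).

Theorem 1 concerns the symmetric use of all adjacent pairs, and does not rule out other fast estimators. For instance, one can sort the data by the first regressor, form disjoint groups of $d+2$ consecutive observations, and take the median height. Each outlier belongs to at most one group, so the limiting breakdown point is at least $1/(2d+4)$. For $d=1$ this is the isolated-triangle estimator, which Rousseeuw and Hubert (1996) found to be less robust than $Q_{adj}$. For $d\ge4$ the comparison is reversed.

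The proof of Theorem 1 needs a bound on the number of uncontaminated simplices. The Delaunay triangulation of uniform points in a cube has linear expected size (see Har-Peled and Harb 2022), but we must allow all triangulations. Their maximal size was studied by Edelsbrunner, Preparata and West (1990) and by Brass (2005), whose bounds concern specially constructed point sets. We prove the auxiliary estimate that we need in Lemmas 1 and 2.

The central triangulation uses familiar ingredients. Balanced splitting of simplices appears in Avis and ElGindy (1987), and the ordering in Step 3 is a deterministic form of backwards analysis (Seidel 1993). Lemma 3 below uses the bracketing method of empirical process theory.

## 5 Conclusions and outlook

At Gaussian and uniform designs, the triangulation extension of $Q_{adj}$ can have a positive limiting breakdown point exactly when $d\le3$. Beyond that dimension, the convex hull of a few outliers can have more facets than the rest of the design can supply simplices.

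A logarithmic gap remains between Theorems 1 and 2. For $d=2,3$ we have not determined the best constant, and the one implicit in our proof is small. Theorem 2 concerns random designs, so whether a positive bound is possible at every sample in general position remains open for $d=2,3$. We have not studied consistency factors or efficiency.

## 6 Appendix

We write $|A|$ for the volume of $A$ in its own dimension, and $\#A$ for cardinality. "With high probability" means with probability tending to one. The constant $C$ may change from line to line.

We use two classical facts (see Ziegler 1995). A $d$-polytope with $j$ vertices has $O(j^s)$ facets. The convex hull of the points $(i,i^2,\dots,i^d)$, $1\le i\le j$, has at least $c_dj^s$ facets when $j>d$.

In Lemmas 1 and 2, the set $X$ consists of $n$ independent points of $[0,1]^d$ with a common density bounded by $b$. Here $d\ge2$, $L=\log n$, and $C$ depends only on $d$. Almost surely $X$ and its coordinate projections are in general position, which we assume.

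A *packing* is a family of $d$-simplices with vertices in $X$ and disjoint interiors. A facet belongs to at most two members, one on each side, and is called *free* if it belongs to only one. A *tiling* is a packing whose union is convex.

**Lemma 1.** *With probability at least $1-n^{-2}$, every packing with $\varphi$ free facets has at most $C(bnL^{d^2+d+1}+\varphi L^{d+1})$ members.*

**Proof.** Put

$$k=\lceil(d+2)L\rceil,\qquad K=d+k,\qquad \Lambda=K^d,\qquad V=\frac1{e\,bn\,(2K)^d\Lambda^{d-1}}.$$

We identify a $d$-subset $F$ of $X$ with its convex hull. Let $R(F)$ be the set of points $x$ for which $\operatorname{conv}(F,x)$ has volume at most $V$ and all its facets have volume at most $\Lambda|F|$.

Such a point is within distance $dV/|F|$ of the hyperplane of $F$. Projecting the other facets orthogonally onto that hyperplane shows that the projection of $x$ has barycentric coordinates in $[-\Lambda,\Lambda]$. Hence

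$$|R(F)|\le \frac{2dV}{|F|}\,(2\Lambda)^{d-1}(d-1)!\,|F|=2^dd!\,\Lambda^{d-1}V.$$

Let $\operatorname{cl}(F)$ be the smallest subset of $X$ that contains $F$ and contains $X\cap R(G)$ for each of its own $d$-subsets $G$. If $\#\operatorname{cl}(F)\ge K$, there is a sequence of $K$ distinct sample points in which each of the last $k$ lies in $R(G)$ for some $d$-subset $G$ of its predecessors. For fixed labels, each of these $k$ conditions has conditional probability at most

$$b\,\frac{K^d}{d!}\,2^dd!\,\Lambda^{d-1}V=\frac1{en}.$$

Such a sequence therefore exists with probability at most $n^K(en)^{-k}\le n^{-2}$. From now on we assume that $\#\operatorname{cl}(F)<K$ for all $F$.

Fix a packing. Call a member *small* if its volume is at most $V$, and *large* otherwise. There are at most $1/V$ large members. An *exit* is a facet that is free or belongs to a large member, so there are at most $\varphi+(d+1)/V$ exits.

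Call a facet of a small member $\tau$ *wide* in $\tau$ if its volume is at least $1/\Lambda$ times that of the largest facet of $\tau$. The vertex opposite a wide facet $F$ lies in $R(F)$. Draw an arrow from $\tau$ to each member on the other side of one of its wide facets. Backward induction along a directed path gives the following property:

(∗) If a directed path, possibly of length zero, leads from $\tau$ to a small member with wide facet $F$, then all vertices of $\tau$ lie in $\operatorname{cl}(F)$.

We claim that for each small $\tau$, some such $F$ is an exit. If not, all members reachable from $\tau$ are small and none of their wide facets is free. Among these members choose a strongly connected component $\mathcal C$ with no outgoing arrow. By (∗), its members have fewer than $K$ vertices in total, and hence at most $\Lambda$ distinct facets.

Let $G$ be the largest of these facets. Almost every line perpendicular to $G$ and meeting $G$ leaves the union of $\mathcal C$ through a facet that belongs to only one member of $\mathcal C$. These facets thus have total volume at least $|G|$, and one of them has volume at least $|G|/\Lambda$. That facet is wide, so it is not free, and an arrow leaves $\mathcal C$ through it. This contradiction proves the claim.

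By (∗), each exit accounts for at most $K^{d+1}$ small members. The packing therefore has at most $1/V+K^{d+1}(\varphi+(d+1)/V)$ members. Since $1/V\le CbnL^{d^2}$, the lemma follows. ∎

**Lemma 2.** *With probability at least $1-dn^{-2}$ there is a number $t_0$ with the following property. Let $Y\subset X$ with $\#Y>d$, and let $W$ be a nonempty finite set within distance 1 of $(0,\dots,0,t)$, where $t\ge t_0$. If $Y\cup W$ is in general position, each of its triangulations has at most $CbnL^{d^2+d+1}$ simplices with all vertices in $Y$.*

**Proof.** The projection of $X$ on the first $j$ coordinates also has density at most $b$. Assume that Lemma 1 holds for each of these projections, $2\le j\le d$. Let $N_j$ be the largest size of a tiling with vertices in the $j$-dimensional projection. Clearly $N_1\le n$.

A free facet of a tiling lies on the boundary of its union. Otherwise a generic point of it would lie on a facet of another member in the same hyperplane, and the two facets would coincide by general position. The upper and lower facets of the union project to two tilings in dimension $j-1$, so $\varphi\le2N_{j-1}$. Lemma 1 and induction now give

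$$N_j\le CbnL^{j^2+j+1},\tag{6.1}$$

because $(j^2-j+1)+(j+1)\le j^2+j+1$.

Let $\pi$ be the projection that deletes the last coordinate. Choose a point $\xi$ in each open cell of the arrangement of hyperplanes spanned by $\pi(X)$. For large $t$, every $d$-subset $F$ of $X$ and every $w\in W$ satisfy:

(a) $w$ lies strictly above the hyperplane of $F$;

(b) if $\xi\in\pi(F)$, then $(\xi,2)$ is interior to $\operatorname{conv}(F,w)$.

To see (b), note that the line through $w$ and $(\xi,2)$ meets the hyperplane of $F$ at a point whose projection tends to $\xi$ as $t\to\infty$.

Fix a triangulation of $Y\cup W$. Let $\mathcal U$ consist of the $d$-subsets of $Y$ that form one of its simplices together with a point of $W$. By (b), at most one member of $\mathcal U$ lies over each $\xi$.

If $\xi\in\pi(\operatorname{conv}Y)$, there is also at least one. Consider the facets in the triangulation that lie over $\xi$ and have all their vertices in $Y$. By (a), the lower facet of $\operatorname{conv}Y$ over $\xi$ is among them. Take one that is highest at $\xi$. By (a) it has a simplex on its upper side. The remaining vertex of that simplex must be in $W$, since otherwise the simplex would provide a higher facet.

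Thus $\mathcal U$ projects to a tiling, and $\#\mathcal U\le N_{d-1}$. The simplices with all vertices in $Y$ form a packing, each of whose free facets is in $\mathcal U$ or is a facet of $\operatorname{conv}Y$. Hence $\varphi\le3N_{d-1}$, and we conclude by Lemma 1 and (6.1). ∎

**Proof of Theorem 1.** With high probability all $x_i$ lie in a fixed cube of side $O(\log n)$. Conditionally on this event they remain independent. After a similarity transformation we may therefore apply Lemma 2 with $b=O(\log^dn)$.

We retain a set $Y$ of $n-m$ design points and replace the others. Call an adjacent pair *clean* if all its points are retained. For replacements as in Lemma 2, there are at most $N=Cn\log^\kappa n$ clean pairs.

Let $\Gamma$ be the set $\{(i,\dots,i^d):1\le i\le m\}$, scaled to lie within distance $1/4$ of the origin. Its convex hull has no vertical facets, since $\pi(\Gamma)$ is in general position. After a reflection if necessary, it has at least $c_dm^s/2$ upper facets.

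Choose $w$ within distance $1/4$ of $(0,\dots,0,t)$ and on no hyperplane spanned by $X$. The slopes of the upper facets of $w+\delta\Gamma$ do not depend on $w$ or $\delta$. So if $t\ge t_0$ is large enough, the unit cube lies strictly below their hyperplanes for all $0<\delta<1/2$.

Perturb $w+\delta\Gamma$ slightly to a set $W_\delta$, within distance $\delta$ of $w$, such that $Y\cup W_\delta$ is in general position and these facets remain facets of $\operatorname{conv}(Y\cup W_\delta)$. In any triangulation each of them belongs to a simplex, and each simplex belongs to an adjacent pair. Hence at least

$$\frac{c_dm^s}{4(d+1)}\tag{6.2}$$

adjacent pairs contain two or more replaced points. Choose $m=O(N^{1/s})$ so that (6.2) is at least $N$. Since $s\ge2$, we have $\#Y>d$ for large $n$.

Along some sequence $\delta\to0$ the estimator uses the same labelled triangulation and the same $\Phi$. Let $q\le N$ be the number of clean pairs, and put

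$$\psi(u)=\Phi(\underbrace{u,\dots,u}_{q},1,\dots,1),\qquad u>0.$$

This function is nondecreasing, so there are two cases.

*Case 1: $\psi(u)\to0$ as $u\to0$.* Give the replaced points the response 0. A pair counted in (6.2) contains at most $d$ retained points, and these are affinely independent together with $w$. Some affine function, not depending on $\delta$, therefore fits them exactly and vanishes at $w$. By (2.1), the height of the pair is $O(\delta)$.

At least $q$ heights are thus $O(\delta)$, and all heights are at most $M=2\max|y_i|>0$. It follows that $\hat\sigma\le M\psi(O(\delta))\to0$, so the estimator implodes.

*Case 2: $\psi\ge\psi_0>0$.* Fix one $\delta$ in the sequence. Choose the replaced responses so that their contribution to $\sum\lambda_iy_i$ in (2.2) is nonzero for every pair that is not clean. This excludes only finitely many hyperplanes. Multiplying these responses by a large factor makes all those heights exceed any given $u$.

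The clean heights are at least some $h_0>0$, because $Z$ is in general position. Hence $\hat\sigma\ge u\,\psi(h_0/u)\ge u\psi_0$, so the estimator explodes.

In both cases $\varepsilon_n^*\le m/n$. ∎

For Theorem 2 we need two more lemmas. Let $I_1$ be a compact box on which $0<a\le f\le b$. Given $\eta,R>0$, a *forest* starts from at most $2^{d(d+1)}$ simplices in $I_1$, called roots, which have disjoint interiors and volume at least $\eta$. It is grown by repeatedly splitting a simplex of volume at least $R/n$ at an arbitrary point of its core. All simplices that occur are *nodes*, and the unsplit ones are *leaves*. Each child has at least $\theta$ times the volume of its parent.

**Lemma 3.** *For each $\eta>0$ and all sufficiently large $R$, the following holds with high probability. For every forest and every set of its leaves, of total volume $v$, these leaves contain at most $(2bv+\eta)n$ sample points, and their cores contain at least $(2^{-d-1}av-\eta)n$ sample points.*

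**Proof.** A *bracket* for a simplex $\tau$ is a pair of simplices $(\tau^-,\tau^+)$, with ordered vertices, such that

$$\tau^-\subset\operatorname{core}(\tau),\qquad\tau\subset\tau^+,\qquad|\tau^-|\ge2^{-d-1}|\tau|,\qquad|\tau^+|\le2|\tau|.$$

Every simplex has a bracket that also serves for all nearby simplices. By compactness, a finite list therefore contains a bracket for every possible root. Another finite list contains a bracket for every simplex of volume at least $\theta|\Delta|/2$ inside a standard simplex $\Delta$. Let $B$ bound the lengths of both lists. It does not depend on $R$ or $n$.

Assign brackets from the roots downward. A child of $\tau$ lies in $\tau^+$ and has volume at least $\theta|\tau^+|/2$. It therefore has a bracket in the image of the second list under the affine map $\Delta\to\tau^+$. Note that the approximation errors do not accumulate.

Every leaf other than a root has volume at least $\theta R/n$, so a forest has $O(1+n/R)$ nodes. For each node, record its entry in the list and whether it is split, a selected leaf, or an unselected leaf. Together with the number of roots, this record determines the unions $U^\pm=\bigcup\tau^\pm$ over the selected leaves. These unions thus belong to a fixed family of $(3B)^{O(1+n/R)}$ sets.

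By Hoeffding's inequality, the fraction of sample points in a fixed set differs from its probability by more than $\eta$ with probability at most $2e^{-2\eta^2n}$. For large $R$, with high probability this happens for none of the sets $U^-$ and $U^+\cap I_1$. The former have probability at least $2^{-d-1}av$, and the latter at most $2bv$. ∎

**Lemma 4.** *Suppose that $x_1$ has a density and that some invertible linear image of it has independent coordinates. Let $s\ge2$ and let $m$ be of exact order $n^{1/s}$. With high probability, deleting any $m$ sample points leaves a set whose convex hull has at most $m$ vertices.*

**Proof.** We may assume that the coordinates are independent. Each vertex of the remaining hull is the apex of an open coordinate orthant that contains no retained point. It suffices to bound the number of retained points with an empty lower orthant, since the other $2^d-1$ orthants are treated alike. Applying the marginal distribution functions, we may take the sample to be uniform on $[0,1]^d$.

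Call $\prod_i(0,2^{-j_i}]$, with integers $j_i\ge0$, a box of level $\sum j_i$. Choose $J$ with $4m/n\le2^{-J}<8m/n$. There are $O(\log^{d-1}n)$ boxes of level $J$. By Chernoff's inequality, with high probability each contains more than $m$ sample points, and hence a retained point.

Let $u$ have an empty lower orthant, and write $2^{-j_i}<u_i\le2^{1-j_i}$. Then $\sum j_i>J$, so $u$ lies in a box of level $J+1-d$. There are $O(\log^{d-1}n)$ such boxes, each with volume of order $m/n$.

Cut each of them into $G^d$ congruent half-open cells, where $G=\lceil m^{1/(2d)}\rceil$. With high probability every cell contains $O(m^{1/2})$ sample points. Retained points with empty lower orthants occupy at most one cell on each diagonal in direction $(1,\dots,1)$, and hence at most $dG^{d-1}$ cells in each box. Their total number is $O(m^{1-1/(2d)}\log^{d-1}n)=o(m)$. ∎

**Proof of Theorem 2.** We first bound the number of simplices added in Step 3. The polytope $P_j$ has at most $j+2^d$ vertices, so it has $O(j^s)$ facets. By the choice of the order, $w_j$ lies in $O(j^{s-1})$ of them, and these are the facets created at stage $j$. Each added simplex covers a facet of $P$ or a facet created earlier, and no facet is covered twice. Step 3 therefore adds at most $A(1+p^s)$ simplices, where $A$ depends only on $d$. Choose $\gamma_0$ so that

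$$2d(d+1)(A+d)\gamma_0<\tfrac12\min(\alpha,1-\alpha).\tag{6.3}$$

We will choose a small $\eta$, then a large $R\ge1/\eta$ as in Lemma 3, and finally a small $\varepsilon\le\min(\eta,\gamma/2)$. Below, $C$ may depend on $d$, $f$ and $\gamma$, but not on these three numbers. Let $m=\lfloor(\varepsilon n)^{1/s}\rfloor$ observations be replaced arbitrarily, and note that $m\le\varepsilon n$.

All events that we use are bounds on the numbers of sample points in finitely many fixed sets whose boundaries have probability zero. Almost surely they persist under sufficiently small displacements of the sample. We may thus assume that the perturbation of Section 2 has been made, so that the contaminated design is in general position.

*Simplices outside $P$.* Let $I_0$ be the box bounded by the marginal quantiles of orders $\gamma/4$ and $1-\gamma/4$. Since $m\le\gamma n/2$, with high probability $I\subset I_0$ for every contamination. Choose a compact box $I_1$, containing $I_0$ in its interior, on which $0<a\le f\le b$.

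Cut $I_1$ into congruent boxes of diameter at most $\eta$. With high probability each of these cells contains between half and twice its expected number of sample points. Consequently,

$$\text{every convex }D\subset I_1\text{ contains at most }C(|D|+\eta)n\text{ sample points.}\tag{6.4}$$

For small $\varepsilon$ each cell also contains a retained point. The points chosen in Step 1 are then within distance $\eta$ of the corners of $I$.

Call a point of $I$ *deep* if its distance from the boundary of $I$ exceeds $\eta$. A deep point has a chosen point in each of its open orthants, and hence lies in $P$. By (6.4), the number of design points that are not deep is at most

$$n_0=(2d\gamma+C\eta)n.$$

For small $\eta$ this is less than $n$, so the $2^d$ chosen points are distinct, and moreover $P\subset I_1$.

The final triangulation has at most $A(1+p^s)+dn_0$ simplices outside $P$. If $s=1$ we use $p\le n_0$. If $s\ge2$, Lemma 4 gives $p\le2m$, so that $p^s\le2^s\varepsilon n$. In both cases the number of simplices outside $P$ is at most

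$$2d(A+d)\gamma n+C\eta n.\tag{6.5}$$

*Simplices inside $P$.* By (6.4), the simplices of Step 1 with volume less than $\eta$ contain at most $C\eta n$ design points in total. They are therefore cut into at most $C\eta n$ final simplices.

Take the other simplices of Step 1 as roots. The splits of Step 2 that act on their descendants of volume at least $v_0=R/n$, the roots included, form a forest. We claim that the leaves containing a replaced point, possibly as a vertex, have total volume at most $C\eta$.

A leaf of volume at least $v_0$ has no design point in its core, since otherwise Step 2 would have split it. The cores of all these leaves thus contain at most $m$ points of the original sample. By Lemma 3, these leaves have total volume at most $C\eta$.

It remains to treat the leaves of volume less than $v_0$. Choose an integer $r\ge1$ with $(d+1)(1-\theta)^r\le\eta$, and put $v_1=v_0\theta^{-r}$. Each such leaf lies in a unique maximal node $\tau$ of volume less than $v_1$. These nodes have disjoint interiors. Those with a replaced point in their interior have total volume at most $mv_1\le\varepsilon R\theta^{-r}$, which is at most $\eta$ for small $\varepsilon$.

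In any other $\tau$, a replaced point can only be a vertex of $\tau$. For large $n$ the node $\tau$ is not a root, so $|\tau|\ge\theta v_1$. Its leaves of volume less than $v_0$ are then at least $r$ levels below it. At each split, a fraction at least $\theta$ of the volume passes to a child that avoids a given vertex. Among these leaves, those containing a vertex of $\tau$ therefore have total volume at most

$$(d+1)(1-\theta)^r|\tau|\le\eta|\tau|.$$

Summing over $\tau$ proves the claim.

By Lemma 3, the leaves in the claim contain at most $C\eta n+m$ design points. A leaf with $j$ design points in its interior is eventually cut into $1+dj$ simplices, and the forest has $O(1+n/R)$ leaves. Hence at most $C\eta n$ final simplices inside $P$ have a replaced vertex.

*Conclusion.* A simplex belongs to at most $d+1$ adjacent pairs. By (6.3) and (6.5), the number of pairs that are not clean is at most

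$$\left(\tfrac12\min(\alpha,1-\alpha)+C\eta\right)n.$$

Since $H\ge n-d-1$, this is less than $\min(\alpha,1-\alpha)H$ for small $\eta$ and large $n$. The $\lceil\alpha H\rceil$-th smallest height then lies between two clean heights. It therefore lies between the smallest and the largest height of $d+2$ original observations. These two numbers are positive, finite and independent of the contamination, so $\varepsilon_n^*(Q^\alpha_{cen},Z)>m/n$. ∎

**Proof of Theorem 3.** There are sets of $m$ points in $\mathbb R^d$, in general position and with no $d+2$ on a sphere, whose Delaunay triangulation has at least $c_d'm^{\lceil d/2\rceil}$ simplices (Klee 1980, Seidel 1987). Use such a set as $\Gamma$ in the proof of Theorem 1. The initial similarity transformation preserves Delaunay triangulations.

For small $\delta$, the circumscribed balls of these simplices in $w+\delta\Gamma$ miss the unit cube. If the perturbation is small enough, they are therefore Delaunay simplices of $Y\cup W_\delta$. Thus (6.2) may be replaced by $c_d'm^{\lceil d/2\rceil}/2$. Since $\lceil d/2\rceil\ge2$, the rest of the proof applies with $m=O(N^{1/\lceil d/2\rceil})$. ∎

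## References

Avis, D., and ElGindy, H. (1987), Triangulating point sets in space, *Discrete and Computational Geometry*, 2, 99–111.

Brass, P. (2005), On the size of higher-dimensional triangulations, in *Combinatorial and Computational Geometry*, MSRI Publications 52, Cambridge: Cambridge University Press.

Cheney, E.W. (1966), *Introduction to Approximation Theory*, New York: McGraw-Hill.

Donoho, D.L., and Huber, P.J. (1983), The notion of breakdown point, in *A Festschrift for Erich Lehmann*, Belmont: Wadsworth.

Edelsbrunner, H., Preparata, F.P., and West, D.B. (1990), Tetrahedrizing point sets in three dimensions, *Journal of Symbolic Computation*, 10, 335–347.

Emiris, I.Z., and Canny, J.F. (1995), A general approach to removing degeneracies, *SIAM Journal on Computing*, 24, 650–664.

Gelper, S., Schettlinger, K., Croux, C., and Gather, U. (2009), Robust online scale estimation in time series: a model-free approach, *Journal of Statistical Planning and Inference*, 139, 335–349.

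Ghement, I.R., Ruiz, M., and Zamar, R. (2008), Robust estimation of error scale in nonparametric regression models, *Journal of Statistical Planning and Inference*, 138, 3200–3216.

Har-Peled, S., and Harb, E. (2022), Revisiting random points: combinatorial complexity and algorithms, arXiv:2208.03829.

Klee, V. (1980), On the complexity of d-dimensional Voronoi diagrams, *Archiv der Mathematik*, 34, 75–80.

Munk, A., Bissantz, N., Wagner, T., and Freitag, G. (2005), On difference-based variance estimation in nonparametric regression when the covariate is high dimensional, *Journal of the Royal Statistical Society B*, 67, 19–41.

Rousseeuw, P.J., and Hubert, M. (1996), Regression-free and robust estimation of scale for bivariate data, *Computational Statistics and Data Analysis*, 21, 67–85.

Seidel, R. (1987), On the number of faces in higher-dimensional Voronoi diagrams, in *Proceedings of the Third Annual Symposium on Computational Geometry*, 181–185.

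Seidel, R. (1993), Backwards analysis of randomized geometric algorithms, in *New Trends in Discrete and Computational Geometry*, ed. J. Pach, Berlin: Springer.

Ziegler, G.M. (1995), *Lectures on Polytopes*, New York: Springer.
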